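\documentclass{article}
\usepackage[a4paper, total={6.6in, 9.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\dv}{\operatorname{div}}

\title{An Exponential Step Size Barrier for Steady-State\\ Diffusion Approximation with a Quadratic Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Bartlett and Jordan showed that, under regularity and contraction assumptions, a step size that is inverse polynomial in the dimension $d$ brings the invariant distribution of a noisy gradient recursion close to that of the matching diffusion. We show that contraction cannot be dropped, even for the potential $|x|^2/2$. For all large $d$ we construct a position-dependent gradient noise, with covariance within $\epsilon$ of the identity, that meets their other assumptions with polynomial constants. The two invariant distributions are nevertheless $\Omega(\sqrt d)$ apart for every step size in $[e^{-cd},d^{-C}]$. The diffusion matrix of the example is $(1+\epsilon)$-Lipschitz in Frobenius norm. For smooth $1$-strongly convex potentials and uniformly elliptic noise with polynomial bounds, this is sharp in two ways: a Lipschitz constant of $1$ allows inverse polynomial step sizes, and any fixed Lipschitz constant allows step sizes $e^{-O(d)}$.
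\end{abstract}

\section{Introduction}

A common way to predict where a stochastic gradient method will settle is to replace its noise by Brownian noise of equal covariance. One starts from a recursion in $\R^d$,
\begin{equation}\label{e:chain}
x_{k+1}=x_k-\delta\nabla U(x_k)+\sqrt{2\delta}\,T_{\eta_k}(x_k),
\end{equation}
where the $\eta_k$ are i.i.d.\ and $\E T_\eta(x)=0$, and passes to the SDE
\begin{equation}\label{e:sde}
dx(t)=-\nabla U(x(t))\,dt+\sqrt2\,\sigma(x(t))\,dB_t,\qquad \sigma(x)=\big(\E\,T_\eta(x)T_\eta(x)^T\big)^{1/2}.
\end{equation}
Cheng, Bartlett and Jordan \cite{CBJ} justified this for strongly convex $U$. They proved that the invariant distributions $\hat p$ of \eqref{e:chain} and $p^*$ of \eqref{e:sde} are close in $W_2$ once $1/\delta$ exceeds a polynomial in $d$ and the parameters of the problem. At such step sizes, the noise affects the steady state essentially through its covariance alone.

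All but one of their hypotheses concern convexity, smoothness or size. The exception asks that \eqref{e:chain} contract in $W_2$. For additive noise this follows from strong convexity, but for position-dependent noise it is an extra requirement. One expects to need something of the kind to bound the \emph{number of steps}. It is less clear that it should matter for the \emph{step size}, especially when the drift is linear and the noise is almost isotropic. We show that it does, and we locate the point at which the polynomial bound breaks down.

\begin{theorem}[Informal]
Let $U$ be $1$-strongly convex, let $\frac12I\preceq\sigma^2\preceq2I$, and let the noise and the derivatives of the noise and of $\nabla U$ be bounded by polynomials in $d$. Let $\sigma$ be $\ell$-Lipschitz in Frobenius norm, with $\ell$ fixed.
\begin{enumerate}
\item If $\ell\le1$, then $\delta\le1/\mathrm{poly}(d)$ implies $W_2(\hat p,p^*)\le1$.
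\item If $\ell>1$, then $\delta\le e^{-Cd}$ implies $W_2(\hat p,p^*)\le1$. For large $d$ there are examples with $U(x)=|x|^2/2$ in which $W_2(\hat p,p^*)\ge c\sqrt d$ for all $\delta\in[e^{-cd},d^{-C}]$.
\end{enumerate}
\end{theorem}

The examples are the main contribution. In high dimension, a slight anisotropy of the noise can trap the process near a closed curve of length $e^{cd}$, although the potential is quadratic. We arrange for the diffusion to move along this curve with exactly zero drift. The third moments of the noise give the recursion a drift of order $\sqrt\delta/\mathrm{poly}(d)$ along the curve. Over an exponentially long distance, this is enough to carry almost all the mass to one side.

\section{Related Work}

The result closest to ours is Theorem~3 of \cite{CBJ}, whose setting we adopt. The only obstruction discussed there is Zhai's lower bound for the central limit theorem \cite{Zhai}, which is polynomial in all parameters. Cheng, Yin, Bartlett and Jordan \cite{CYBJ} later replaced contraction by ellipticity. Their $W_1$ bound requires a step size that is exponentially small in the size and the Lipschitz constant of the noise. They suggest that such noise can obstruct mixing as a nonconvex potential does, and they use a double well to explain why an exponential factor must appear. That argument concerns the mixing time, and gives no restriction on the step size. Our example satisfies their assumptions, so their step size cannot be made polynomial either.

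Huggins and Zou \cite{HZ} and Bonis \cite{Bonis} compare invariant distributions under quantitative ergodicity or curvature conditions. Recent work obtains the optimal square-root rate for the Gaussian approximation of constant step size stochastic approximation \cite{ZX,Seo}. In that scaling the noise covariance is asymptotically constant, so the effect studied here does not arise. Cao, Chen, Sridharan and Wu \cite{Cao} show that Langevin dynamics is sensitive to drift errors that are large on a set of exponentially small mass. In our example the drift and the covariance agree exactly at every point. We know of no earlier superpolynomial lower bound on $1/\delta$ for a strongly convex potential.

Several of our ingredients are classical. Small relative errors in a finite Markov chain can be amplified by the number of states, as a biased walk on a long path shows; see O'Cinneide \cite{OC} and Thiede, Van Koten and Weare \cite{TVW}. Physicists have long known that position-dependent noise can create metastable states \cite{HL} and that skewed noise of mean zero can drive a current \cite{Reimann}. To realize a covariance by gradient noise we use the isometric embedding methods of Nash \cite{Nash} and G\"unther \cite{Gunther}, keeping track of the dimension. Our upper bound combines the coupling of Lindvall and Rogers \cite{LR} with a concave distance in the manner of \cite{CW,Eberle}. Its method is not new, and we include it to show that the example is sharp.

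\section{Definitions and Assumptions}\label{s:def}

Write $a(x)=\sigma(x)^2$. The generator of \eqref{e:sde} is $\Lc f=\langle a,\nabla^2f\rangle-\nabla U\cdot\nabla f$. We denote its semigroup by $P_t$, and the transition operator of \eqref{e:chain} by $P$.

\begin{assumption}\label{a:U}
$U\in C^4$, $\nabla U(0)=0$, $\nabla^2U\succeq I$, and $\|\nabla^mU\|\le L$ for $m=2,3,4$.
\end{assumption}

\begin{assumption}\label{a:T}
$T_\eta\in C^3$ and $\|\nabla^mT_\eta\|\le\sqrt L$ for $m=0,1,2,3$. For all $x,y$,
\[
1.\ \E T_\eta(x)=0,\qquad 2.\ \tfrac12I\preceq a(x)\preceq2I,\qquad 3.\ \|\sigma(x)-\sigma(y)\|_F\le\ell|x-y|.
\]
\end{assumption}

These imply $L\ge\max\{1,d/2\}$, and that \eqref{e:sde} has a unique invariant distribution $p^*$. For $\delta\le1/L$ we have $|x_{k+1}|\le(1-\delta)|x_k|+\sqrt{2\delta L}$. So \eqref{e:chain} has an invariant distribution, and every invariant distribution is supported in the ball
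\begin{equation}\label{e:ball}
|x|\le\sqrt{2L/\delta}.
\end{equation}
We do not need uniqueness, since our results hold for every invariant distribution.

\subsection{Basic Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $p(f)=\int f\,dp$. We identify $\mathbb C$ with $\R^2$, and a dot always denotes the real inner product. The positive constants $c,C$ may change from line to line and never depend on $d$ or $\delta$. A smooth function is \emph{tame} if, for each $m\ge0$, its partial derivatives of order $m$ are bounded by $d^{C_m}$.

\section{Main Results and Discussion}

\subsection{The Lower Bound}

\begin{theorem}\label{t:lower}
Let $U(x)=|x|^2/2$ and $\epsilon\in(0,\frac12]$. There are $c,C,d_0$, depending only on $\epsilon$, such that for each $d\ge d_0$ there is a noise $T_\eta$, independent of $\delta$, with the following properties.
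\begin{enumerate}
\item $T_\eta=\nabla f_\eta$, where $\eta$ is uniform on at most $d^C$ points and $\E f_\eta=0$.
\item Assumption \ref{a:T} holds with $L=d^C$ and $\ell=1+\epsilon$, and $\|a(x)-I\|\le\epsilon$ for all $x$.
\item $\nabla\log p^*(0)=0$, and $\|\nabla^2\log p^*\|$ and $\|\nabla^3\log p^*\|$ are at most $C$ everywhere.
\item Let $e^{-cd}\le\delta\le d^{-C}$, and let $\hat p^+$ and $\hat p^-$ be invariant distributions of \eqref{e:chain} with noise $T_\eta$ and $-T_\eta$ respectively. Then any two of $\hat p^+,p^*,\hat p^-$ are at $W_1$ distance at least $c\sqrt d$, and
\[
\hat p^+(U)+cd\ \le\ p^*(U)\ \le\ \hat p^-(U)-cd.
\]
\end{enumerate}
\end{theorem}

Properties 1--3 give Assumptions 1, 2, 4 and 6 of \cite{CBJ}, with $L$ polynomial and their parameters $m,c_\sigma,\theta$ independent of $d$. These are all the hypotheses of their Theorem~3 except contraction. The errors in Property 4 have the largest possible order, because all three distributions have second moment $O(d)$.

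\subsubsection{Relation to stochastic gradient descent}
The two recursions in Theorem \ref{t:lower} are SGD with step size $\delta$ on the finite families of losses
\[
H^\pm_\eta(x)=\tfrac12|x|^2\mp\sqrt{2/\delta}\,f_\eta(x).
\]
The individual losses need not be convex, and their scaling keeps the diffusion fixed as $\delta$ varies. Both families have mean $|x|^2/2$. They also have the same two-point covariance $\E T_\eta(x)T_\eta(y)^T$. Consequently, \emph{any} prediction of the steady state from $U$, $\delta$ and this covariance is wrong by $\Omega(\sqrt d)$ in $W_1$ for one of them. This covers second-order stochastic modified equations \cite{LTE} and stochastic modified flows \cite{GKK}.

\subsection{A Matching Upper Bound}

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that, under Assumptions \ref{a:U} and \ref{a:T} and for $\delta\le1/L$, every invariant distribution $\hat p$ of \eqref{e:chain} satisfies
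\[
W_2(\hat p,p^*)\le CL^C\max\{\ell,1\}^d\,\delta^{1/18}.
\]
\end{theorem}

We have not optimized the power of $\delta$. Theorem \ref{t:upper} shows that in Theorem \ref{t:lower} one can neither replace $1+\epsilon$ by $1$ nor replace $cd$ in the exponent by a superlinear function.

\begin{remark}
Synchronous coupling gives $W_2(pP_t,p'P_t)\le e^{(\ell^2-1)t}W_2(p,p')$. So the barrier already occurs for diffusions that expand $W_2$ at an arbitrarily small rate. We make no such claim about the expansion rate of the recursion.
\end{remark}

\section{Proof of Main Theorems}

\subsection{Construction of the Example}\label{s:construction}

We choose constants $\rho,\mu,\Lambda,R,n$ in this order, depending only on $\epsilon$. The first is small, with $\rho\le10^{-4}$, and the others are large. With $r_0=\sqrt{n-1}$, we require in particular that $R^2\ge\Lambda\ge2\mu$ and $r_0\ge400R$.

It suffices to treat $d=2Mn$ for all large integers $M$. For other $d$, append fewer than $2n$ coordinates driven by independent random signs. This preserves Properties 1--3 and the lower bounds on $W_1$, and changes the means of $U$ by $O(1)$.

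\paragraph{Step 1: a long curve.}
Identify $u\in\R^{2M}$ with $z\in\mathbb C^M$ through $z_j=u_{2j-1}+\ii u_{2j}$, and let $j(i)=\lceil i/2\rceil$ be the pair containing the index $i$. For functions of $u$, the symbols $\partial_i$, $\nabla$ and $\dv$ refer to $u$. Let
\[
N=\lfloor e^{M/100}\rfloor,\qquad \gamma(t)=(e^{\ii\omega_jt})_{j\le M},\quad t\in\R/2\pi N\mathbb Z .
\]
By Lemma \ref{l:curve} we can choose $\omega_j\in\{\frac1N,\frac2N,\dots,1\}$ so that at least $4M/5$ of them equal $1/N$, at least $M/11$ of them equal $1$, and
\begin{equation}\label{e:sep}
|\gamma(t)-\gamma(t')|\ge c_0\sqrt M\min\{1,\operatorname{dist}(t,t')\}
\end{equation}
for an absolute constant $c_0>0$. Write $|\gamma'|^2=vM$, so that $v\in[\frac1{11},1]$.

\paragraph{Step 2: a coordinate along the curve.}
Fix a smooth $\zeta$ with $\zeta=1$ on $(-\infty,10]$, $\zeta=0$ on $[20,\infty)$ and $-\frac18\le\zeta'\le0$. Fix a smooth $\varphi$ with $0\le\varphi'\le1$ that is the identity on $[0,150^2]$ and constant on $[200^2,\infty)$. For $z,e\in\mathbb C$ with $|e|=1$, put
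\[
g(z)=\zeta(|z|)z,\qquad q_e(z)=|z|^2-2g(z)\cdot e+1,\qquad \bar q_e(z)=\varphi(|z|^2)-2g(z)\cdot e+1.
\]
Both $q_e$ and $\bar q_e$ equal $|z-e|^2$ for $|z|\le10$. For $|z|\ge10$, we have $\bar q_e\ge81$, the value $\sqrt{q_e}$ is within $1$ of $|z|$, and $|\nabla q_e|$ is within $5$ of $2|z|$. Hence, everywhere,
\begin{equation}\label{e:q}
q_e\le|\nabla q_e|^2\le8q_e,\qquad |z-e|^2\le2q_e,\qquad |z|^2\le2+2q_e,\qquad |z-g(z)|\le q_e.
\end{equation}
Define
\[
D_t=\frac1M\sum_jq_{\gamma_j(t)}(z_j),\qquad \bar D_t=\frac1M\sum_j\bar q_{\gamma_j(t)}(z_j),\qquad D=\min_tD_t,\qquad\bar D=\min_t\bar D_t.
\]
The difference $D_t-\bar D_t$ is nonnegative and independent of $t$, so the two minimizations have the same minimizers. By Lemma \ref{l:tube}, on the tube $\Tc=\{\bar D<5\rho\}$ the minimizer $s=s(u)$ is unique and smooth.

Let $K$ be the vector field whose $j$th pair is $\ii\omega_j\zeta(|z_j|-10)z_j$. Its flow for time $t$ preserves volume and each $|z_j|$, and multiplies $g(z_j)$ by $e^{\ii\omega_jt}$. Therefore, on $\Tc$,
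\begin{equation}\label{e:K}
\dv K=0,\qquad K\cdot\nabla\bar D=0,\qquad K\cdot\nabla s=1.
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,3\rho]$ and to $0$ on $[4\rho,\infty)$. Define, on all of $\R^{2M}$,
\[
V=\Lambda M\int_0^{\bar D}\chi,\qquad B=\chi(\bar D)\Big(\frac{KK^T}{vM}-\frac{\nabla s\nabla s^T}{|\nabla s|^2}\Big),\qquad\beta=\dv B-(I+B)\nabla V.
\]
The potential $V$ will confine the process to the tube. The matrix $B$ is a rank-two update of BFGS type, chosen so that
\begin{equation}\label{e:secant}
(I+B)\nabla s=K/(vM)\qquad\text{on }\{\bar D<3\rho\}.
\end{equation}
Row $i$ of $B$ vanishes when $|z_{j(i)}|\ge30$, and so does $\partial_is$. When $|z_{j(i)}|\ge200$, we have $\beta_i=0$, and none of $s,V,B,\beta$ depends on $u_i$.

\paragraph{Step 3: the covariance.}
Split $x\in\R^d$ into blocks $x^1,\dots,x^{2M}\in\R^n$. Let $r_i=|x^i|$, let $e_i\in\R^d$ be the radial unit vector of block $i$, and let $\Pi_i$ project onto the $n-1$ directions of that block orthogonal to $e_i$. Fix a smooth even convex $\psi$ with $\psi(r)=r$ for $r\ge1$ and $r\le\psi'(r)\le1$ on $[0,1]$. We regard functions of $u$ as functions of $x$ through
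\[
u_i=(\psi(r_i)-r_0)/R .
\]
Under isotropic noise the radius $r_i$ has drift $b_0(r_i)$, where $b_0(r)=(n-1)/r-r$. Raising the tangential variance by $\tau$ adds $(n-1)\tau/r_i$ to this drift. We use this to cancel $b_0$ near $r_0$ and to insert $\beta$. Fix a smooth $\varsigma:\R\to[0,1]$ with $\varsigma(t)=1$ for $|t|\le30$, $\varsigma(t)=0$ for $|t|\ge100$, and $-1\le t\varsigma'(t)\le0$. This is possible because $\log(100/30)>1$. Set
\begin{equation}\label{e:a}
a=I+\sum_{i,l}B_{il}\,e_ie_l^T+\sum_i\tau_i\Pi_i,\qquad \tau_i=\frac{r_i}{n-1}\Big(\frac{\beta_i}R-\varsigma(u_i)b_0(r_i)\Big).
\end{equation}
Lemma \ref{l:cov} shows that $a$ is tame and satisfies the bounds on $a$, $\sigma$ and $p^*$ in Theorem \ref{t:lower}. It also shows that, for smooth functions $f$ of $u$,
\begin{equation}\label{e:gen}
R^2\Lc f=\sum_i\big(\alpha_i\partial_i^2f+b_i\partial_if\big)+\langle B,\nabla^2f\rangle+\beta\cdot\nabla f .
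\end{equation}
Here $0\le\alpha_i\le1$ and $b_iu_i\le0$ everywhere, and
\begin{equation}\label{e:coef}
\alpha_i=1\ \text{ if }|u_i|\le200,\qquad b_i=0\ \text{ if }|u_i|\le30,\qquad b_iu_i\le-R^2u_i^2\ \text{ if }|u_i|\ge100.
\end{equation}
For $f=F(s)$, the right side of \eqref{e:gen} is therefore $e^V\dv(e^{-V}(I+B)\nabla f)$. By \eqref{e:K} and \eqref{e:secant},
\begin{equation}\label{e:harmonic}
\Lc F(s)=\frac{F''(s)}{R^2vM}\qquad\text{on }\{\bar D<3\rho\}.
\end{equation}
Thus the diffusion has no drift at all along the curve.

\paragraph{Step 4: the noise.}
Let $y=\mathbf e\pm\mathbf e'\pm\mathbf e''$, where $\mathbf e,\mathbf e',\mathbf e''$ are uniformly chosen standard basis vectors of $\R^d$ and the signs are uniform. Let $\theta$ be uniform on $\{2\pi l/7:0\le l\le6\}$. All these choices are independent. Define
\begin{gather*}
\sg(t)=\tanh\big(N\sin(t/N)\big),\qquad \Theta(t)=\sin t+\tfrac12\sin2t,\qquad A_y=\chi(\bar D)\sg(s)\,\nabla_x^3s[y,y,y],\\
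T'=\nabla_x\Big(d^{-8}A_y(x)\,\Theta(d^8\,y\cdot x+\theta)\Big).
\end{gather*}
By Lemma \ref{l:calculus}, the field $T'$ is tame, $A_y=O(1/d)$, and $T'=A_y\Theta'(d^8y\cdot x+\theta)\,y+O(d^{-8})$. Averaging over $\theta$ integrates trigonometric polynomials of degree at most $6$ exactly, and $(\Theta')^3$ has mean $\frac34$. So $\E T'=0$, and on $\{\bar D<3\rho\}$,
\begin{equation}\label{e:skew}
\E\,\nabla_x^3s[T',T',T']=\tfrac34\sg(s)^3Q+O(d^{-8}),\qquad Q:=\E\big(\nabla_x^3s[y,y,y]\big)^4\ge cd^{-7}.
\end{equation}
The lower bound on $Q$ is Lemma \ref{l:Q}.

The matrix field $a-\E T'T'^T$ is tame and lies between $\frac13I$ and $2I$. Lemma \ref{l:embed} writes it as $\sum_{l\le m}\nabla\Psi_l\nabla\Psi_l^T$, where $m$ and the derivatives of the $\Psi_l$ of orders $1$ to $4$ are at most $d^C$. Let $T''=\pm\sqrt m\,\nabla\Psi_l$, with a uniform sign and a uniform index that are independent of each other and of $T'$. Our noise is
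\[
T_\eta=T'+T''.
\]
It has covariance $a$ and the same third moments as $T'$, and Properties 1--3 hold.

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{t:lower}]
It remains to prove Property 4. Let $1/N\le\delta\le d^{-C}$, and note that $1/N\le e^{-cd}$. We compare the means of
\[
\bar u=\frac1M\sum_{i=1}^{2M}u_i .
\]
Lemma \ref{l:confine} below gives $\hat p^\pm(D)\le2\rho$. That lemma holds for all sufficiently small step sizes, so Theorem \ref{t:upper} and Fatou's lemma also give $p^*(D)\le2\rho$. By \eqref{e:q}, the mean of $|u|^2$ is at most $3M$ under all three distributions.

By Lemma \ref{l:cov}, the flow of $K$ preserves the law of $u$ under $p^*$. Hence $p^*(g(z_j))=0$, and \eqref{e:q} gives $|p^*(\bar u)|\le\sqrt2\,p^*(D)\le3\rho$.

By Lemma \ref{l:current} below, with $\hat p^+$-probability $1-O(1/d)$ we have $D<\rho$ and $s/N$ is within $\frac1{10}$ of $\pi$. At least four fifths of the frequencies equal $1/N$, so on this event
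\[
\bar u\le\frac1M\sum_j(\cos\omega_js+\sin\omega_js)+2\sqrt\rho\le-\frac45\cdot0.89+\frac{\sqrt2}5+2\sqrt\rho\le-0.4 .
\]
Since $\hat p^+(\bar u^2)\le6$, it follows that $\hat p^+(\bar u)\le-\frac13$ for large $d$. In the same way, $\hat p^-(\bar u)\ge\frac13$. The three means of $\bar u$ thus differ by at least $\frac14$. As $\bar u$ is $\sqrt{2/M}/R$-Lipschitz in $x$, the bounds on $W_1$ follow.

Finally, $0\le\psi(r)^2-r^2\le1$ gives
\[
\big|U-Mr_0^2-r_0RM\bar u\big|\le\tfrac12R^2|u|^2+M .
\]
The right side has mean at most $3R^2M$. So the means of $U$ are ordered as those of $\bar u$ are, with gaps of at least $r_0RM/4-6R^2M\ge M$.
\end{proof}

The first lemma says that the recursion stays near the curve.

\begin{lemma}\label{l:confine}
For $0<\delta\le d^{-C}$, we have $\hat p^\pm(D\ge\rho)\le e^{-M}$ and $\hat p^\pm(D)\le2\rho$.
\end{lemma}

\begin{proof}
Fix $x$ in the ball \eqref{e:ball} and a minimizer $t$ of $D_t(x)$. We hold $t$ fixed when differentiating. Write $E=MD_t=E_{\rm in}+E_{\rm out}$, where $E_{\rm in}$ collects the pairs with $|z_j|\le150$ at $x$. Let $\Gamma=R^2\nabla_xE^Ta\nabla_xE$. Since $\|B\|\le\frac12$, \eqref{e:q} gives
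\[
\tfrac12E_{\rm in}\le\Gamma\le16E .
\]
We bound the terms of \eqref{e:gen} for $f=E$.
\begin{itemize}
\item By Lemma \ref{l:calculus}, the second-order terms and $\dv B\cdot\nabla E$ sum to at most $C_1M$, where $C_1$ depends only on $\rho$.
\item If $b_i\ne0$, then $\partial_iE=2u_i$. Each outer pair has a coordinate with $u_i^2\ge|z_j|^2/2>100^2$. So $\sum_ib_i\partial_iE\le-\frac12R^2E_{\rm out}$ by \eqref{e:coef}.
\item At $x$ we have $\nabla V=\Lambda\chi(\bar D)M\nabla\bar D_t$. On inner pairs $M\nabla\bar D_t$ equals $\nabla E$. On each outer pair it is a nonnegative multiple of $\nabla E$, and the rows of $B$ vanish. So $\nabla V^T(I+B)\nabla E\ge\frac12\Lambda\chi(\bar D)E_{\rm in}$.
\end{itemize}
Altogether,
\begin{equation}\label{e:LE}
R^2\Lc E\le C_1M-\tfrac12R^2E_{\rm out}-\tfrac12\Lambda\chi(\bar D)E_{\rm in}.
\end{equation}

Put $D_*=2\cdot151^2$, $\mu=2+4C_1/\rho$ and $\lambda=\Lambda/64$. Take $\Lambda$ so large that $\lambda\rho/2\ge\mu(D_*+1)+2$. Choose a smooth $\vartheta:[0,\infty)\to[-\mu,\lambda]$ with
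\[
\vartheta=\lambda\text{ on }[0,2\rho],\quad\vartheta=-\mu\text{ on }[3\rho,D_*],\quad\vartheta\le0\text{ on }[D_*,D_*+1],\quad\vartheta=0\text{ afterwards}.
\]
Let $G$ satisfy $G'(r)=\exp(M\int_0^r\vartheta)$. We claim that, at $x$,
\begin{equation}\label{e:LG}
R^2\Lc G(D_t)=\frac{G'(D)}M\big(R^2\Lc E+\vartheta(D)\Gamma\big)\le G'(D)\Big(C_1-\frac\mu2D\Big).
\end{equation}
If $D\le3\rho$, then $\chi(\bar D)=1$ and $\vartheta\Gamma\le\Lambda E/4$. If $3\rho\le D\le D_*$, then $\vartheta\Gamma\le-\mu E_{\rm in}/2$. If $D\ge D_*$, then $\vartheta\le0$ and $E_{\rm out}\ge E/2$. In each case the claim follows from \eqref{e:LE} and $R^2\ge\Lambda\ge2\mu$.

We now pass to the recursion. Since $G$ is increasing and $D\le D_t$ with equality at $x$,
\[
(P-I)G(D)(x)\le(P-I)G(D_t)(x).
\]
A step from $x$ has length at most $2\sqrt{2L\delta}\le1/d$, and $\sqrt{D_t}$ is $O(M^{-1/2})$-Lipschitz by \eqref{e:q}. If $D(x)\le D_*+2$, the first three derivatives of $G(D_t)$ along the step are therefore at most $d^CG'(D(x))$. If $D(x)>D_*+2$, then $G$ is affine on the values taken along the step, and the second and third derivatives of $D_t$ are globally bounded. Also $|x|^2\le CM(1+D)$. In both cases, Taylor's formula gives
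\[
\big|\delta^{-1}(P-I)G(D_t)-\Lc G(D_t)\big|\le d^C\sqrt\delta\,(1+D)\,G'(D)\qquad\text{at }x.
\]
By \eqref{e:LG} and the choice of $\mu$, once $\delta$ is below a suitable inverse power of $d$,
\[
\frac{R^2}\delta(P-I)G(D)\le\begin{cases}(C_1+1)e^{\lambda\rho M/2}&\text{if }D<\rho/2,\\-\frac12D\,G'(D)&\text{if }D\ge\rho/2.\end{cases}
\]
The left side has mean zero under $\hat p^\pm$. On $\{D\ge\rho\}$ we have
\[
\log G'(D)\ge M\big(\lambda\rho-\mu(D_*+1)\big)\ge M(\lambda\rho/2+2).
\]
Hence $\hat p^\pm(D\mathbf 1_{D\ge\rho})\le2(C_1+1)e^{-2M}$, which gives both claims for large $M$.
\end{proof}

The second lemma says where on the curve the mass lies.

\begin{lemma}\label{l:current}
Let $1/N\le\delta\le d^{-C}$. With $\hat p^+$-probability at least $1-C/d$, we have $D<\rho$ and $\operatorname{dist}(s,\pi N)\le N/10$. The same holds for $\hat p^-$ with $0$ in place of $\pi N$.
\end{lemma}

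\begin{proof}
Let $Y(t)=2N\sin(t/2N)$, and define the $2\pi N$-periodic functions
\[
F(t)=\log\cosh Y(t),\qquad k(t)=\frac{\cos^2(t/2N)}{\cosh^2Y(t)} .
\]
Then $0\le F\le2N$, the derivatives of $F$ of orders $1$ to $4$ are bounded by an absolute constant, and
\[
F'(t)=\tanh Y(t)\cos(t/2N),\qquad F''=k+O(1/N),\qquad|F'''|\le2k+O(1/N).
\]
In particular $F'\sg^3\ge0$. On the arc $\mathcal A=\{|t|\le(\pi-\frac1{10})N\}$ we have
\begin{equation}\label{e:arc}
k+F'\sg^3\ge c,
\end{equation}
because the first term is bounded below for $|t|\le1$ and the second on the rest of $\mathcal A$.

We test invariance against $\phi=\chi(2D)F(s)$. This function is smooth, is supported in $\{|x|\le C\sqrt d\}$, and has first and second derivatives at most $Nd^C$. So $|(P-I)\phi|\le\delta Nd^C$ on the ball \eqref{e:ball}.

A step that starts in $\{D<\rho\}$ stays in $\{D<3\rho/2\}$. There $\phi=F(s)$, whose derivatives of orders $1$ to $4$ are bounded by Lemma \ref{l:calculus}. Expanding to third order and using \eqref{e:harmonic} and \eqref{e:skew}, we get on $\{D<\rho\}$
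\begin{align*}
\frac{(P-I)\phi}\delta&=\Lc\phi+\frac{\sqrt{2\delta}}3\,\E\,\nabla_x^3\phi[T',T',T']+O(d^C\delta)\\
&=\frac{F''}{R^2vM}+\frac{\sqrt{2\delta}}3\Big(\frac34F'\sg^3Q+O\big(d^{-8}+|F''|+|F'''|\big)\Big)+O(d^C\delta)\\
&\ge c\sqrt\delta\,d^{-7}\big(k+F'\sg^3\big)-C\sqrt\delta\,d^{-8}-d^C\delta-C/N .
\end{align*}
Here $F$, $k$ and $\sg$ are evaluated at $s$. In the last line, the term $k/(R^2vM)$ absorbs the error $O(\sqrt\delta\,k)$.

Now integrate against $\hat p^+$. By \eqref{e:arc} and Lemma \ref{l:confine},
\[
\hat p^+(D<\rho,\ s\in\mathcal A)\le\frac Cd+d^C\sqrt\delta+\frac{d^C}{\sqrt\delta}\Big(\frac1N+Ne^{-M}\Big).
\]
This is $O(1/d)$ when $\delta\ge1/N\ge e^{-M/100}$ and $\delta$ is below a suitable inverse power of $d$. Together with Lemma \ref{l:confine}, it proves the claim for $\hat p^+$.

Negating the noise negates its third moments. Since $-\sg(t)=\sg(t+\pi N)$, the same argument with $F(\cdot+\pi N)$ proves the claim for $\hat p^-$.
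\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem \ref{t:upper}]
We may assume $\ell\ge1$. Constants in this proof are absolute.

\emph{Moments.} If $\E\xi=0$ and $|\xi|\le b$, then $\E|y+\xi|^4\le(|y|^2+4b^2)^2$ for fixed $y$. By invariance and Minkowski's inequality,
\[
\hat p(|x|^4)^{1/2}\le(1-\delta)^2\,\hat p(|x|^4)^{1/2}+8\delta L,
\]
so $\hat p(|x|^4)\le64L^2$. The inequality $\Lc|x|^4\le-4|x|^4+12L|x|^2$ gives $p^*(|x|^4)\le9L^2$.

\emph{Error over a short time.} The derivatives of $\nabla U$ and $\sigma$ of orders $1$ to $3$ are at most $CL^C$ in Frobenius norm. Differentiate \eqref{e:sde} in its initial condition and apply It\^o's formula and Gronwall's lemma. This standard argument gives $t_0=cL^{-C}\le1$ such that
\[
\max_{1\le m\le3}\sup\|\nabla^mP_tf\|\le C\max_{1\le m\le3}\sup\|\nabla^mf\|\qquad(t\le t_0).
\]
Let $f$ be $1$-Lipschitz, and let $f_\varepsilon$ be its convolution with $\mathcal N(0,\varepsilon^2I)$, where $\varepsilon=\delta^{1/6}$. Then $|f-f_\varepsilon|\le\varepsilon\sqrt d$, and the first three derivatives of $f_\varepsilon$ are at most $C\varepsilon^{-2}$. A second-order expansion of the identity $\hat p((P-I)P_tf_\varepsilon)=0$ gives $|\hat p(\Lc P_tf_\varepsilon)|\le CL^C\sqrt\delta\,\varepsilon^{-2}$. Integrating over $t\le t_0$, we obtain
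\[
W_1(\hat p,\hat pP_{t_0})\le CL^C\delta^{1/6}.
\]

\emph{Summation.} By Lemma \ref{l:couple} below,
\[
W_1(\hat p,p^*)\le\sum_{j\ge0}W_1(\hat pP_{jt_0},\hat pP_{(j+1)t_0})\le\frac{2\mathsf K^2}{t_0}\,W_1(\hat p,\hat pP_{t_0})\le CL^C\ell^{2d}\delta^{1/6}.
\]
To finish, apply $\E|X-X'|^2\le(\E|X-X'|)^{2/3}(\E|X-X'|^4)^{1/3}$ to a coupling that is optimal for $W_1$.
\end{proof}

\begin{lemma}\label{l:couple}
Let $\ell\ge1$ and $\mathsf K=(d+2)\ell^d$. Then $W_1(pP_t,p'P_t)\le\mathsf Ke^{-t/\mathsf K}W_1(p,p')$ for all $p,p'$.
\end{lemma}

\begin{proof}
For two solutions $X,X'$, write $X-X'=re$ with $|e|=1$, and let $w$ be the unit vector along $\sigma(X')^{-1}e$. Following \cite{LR}, drive $X'$ by $(I-2ww^T)\,dB_t$ until the solutions meet, and let them agree afterwards. The noise in $X-X'$ is $\sqrt2\,\Sigma\,dB_t$, where
\[
\Sigma=\sigma(X)-\sigma(X')+\frac{2\,ew^T}{|\sigma(X')^{-1}e|}.
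\]
The eigenvalues of $\sigma$ lie in $[1/\sqrt2,\sqrt2]$. Hence $|\Sigma^Te|^2\ge\frac12$ and $\|(I-ee^T)\Sigma\|_F^2\le\min\{\ell^2r^2,d/2\}$. For increasing concave $h$, the drift of $h(r)$ is thus at most
\[
\tfrac12h''+\kappa h',\qquad\kappa(r)=\min\{\ell^2r,\ d/(2r)\}-r .
\]
Let $\Phi(r)=2\int_0^r\kappa$, and define $h$ by $h(0)=0$ and $h'(r)=2e^{-\Phi(r)}\int_r^\infty te^{\Phi(t)}dt$. Then $\frac12h''+\kappa h'=-r$, and $h'\ge1$ because $2t\ge-\Phi'(t)$. Since $\kappa(t)/t$ is nonincreasing, $h'(r)\le r/|\kappa(r)|$ wherever $\kappa(r)<0$. So $h$ is concave.

The maximum of $\Phi$ is $d\log\ell$, and $\Phi'(t)\le-t$ for $t\ge\sqrt d$. These give $h'(0)\le\mathsf K$. Therefore $r\le h(r)\le\mathsf Kr$, and the drift of $h(r)$ is at most $-h(r)/\mathsf K$. The claim follows.
\end{proof}

\section{Conclusion and Future Directions}

Strong convexity, smoothness and nearly isotropic noise do not ensure that the covariance determines the steady state at inverse polynomial step sizes. Under Assumptions \ref{a:U} and \ref{a:T} with polynomial $L$, the required step size changes from inverse polynomial to $e^{-\Theta(d)}$ in the worst case as $\ell$ passes $1$.

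Three questions remain. First, our current comes from third moments, and we have not treated symmetric noise. Second, if $\ell$ may grow polynomially in $d$, the two bounds on $\log(1/\delta)$ are of order $d$ and $d\log d$, and we do not know which is right. Third, Theorem \ref{t:lower} concerns invariant distributions only. It leaves open how well the diffusion describes the recursion over a polynomial number of steps when $\ell>1$.

\appendix

\section{Auxiliary Lemmas for Section \ref{s:construction}}

\begin{lemma}\label{l:curve}
For large $M$, there are frequencies with the properties required in Step 1.
\end{lemma}

\begin{proof}
Let $M'=\lfloor M/10\rfloor$. Set $M'$ frequencies to $1$, draw $M'$ more independently and uniformly from $\{\frac1N,\dots,1\}$, and set the rest to $1/N$.

For an integer $m\not\equiv0\pmod N$, each random term $\cos(2\pi m\omega_j)$ has mean zero. By Hoeffding's inequality, their sum exceeds $M'/2$ with probability at most $e^{-M'/8}<1/N$. So some choice of frequencies has $|\gamma(2\pi m)-\gamma(0)|^2\ge M'$ for all such $m$.

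Write $t-t'=2\pi m+\tau$ with $|\tau|\le\pi$. The unit frequencies give $|\gamma(t)-\gamma(t')|\ge\frac2\pi\sqrt{M'}|\tau|$. If $m\not\equiv0$, this distance is also at least $\sqrt{M'}-\sqrt M|\tau|$. The two bounds imply \eqref{e:sep}.
\end{proof}

\begin{lemma}\label{l:tube}
If $\rho$ is small, the minimizer $s$ is unique and smooth on $\Tc$, and
\begin{equation}\label{e:grads}
\nabla_{z_j}s=\frac{\nabla g(z_j)^T\gamma_j'(s)}{MJ},\qquad J:=\frac1M\sum_j\omega_j^2\,g(z_j)\cdot\gamma_j(s)=v+O(\sqrt\rho).
\end{equation}
Moreover $M|\nabla s|^2=1/v+O(\sqrt\rho)$ and $\|B\|=O(\sqrt\rho)$. The implied constants are absolute.
\end{lemma}

\begin{proof}
Every bounded Lipschitz function $f$ on $\mathbb C$ satisfies
\begin{equation}\label{e:lip}
|f(z)-f(e)|^2\le C_f\,\bar q_e(z).
\end{equation}
Taking $f=g$, we see that at a point of $\Tc$, the vector $(g(z_j))_j$ is within $O(\sqrt{\rho M})$ of $\gamma(t)$ for every minimizer $t$. By \eqref{e:sep}, any two minimizers are joined by an arc of length $O(\sqrt\rho)$. On this arc,
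\[
\partial_t^2\bar D_t=\frac2M\sum_j\omega_j^2\,g(z_j)\cdot\gamma_j(t)=2v+O(\sqrt\rho)>0 .
\]
So the minimizer is unique and nondegenerate, and it is continuous by compactness of the circle. The implicit function theorem, applied to $\sum_jg(z_j)\cdot\gamma_j'(s)=0$, gives smoothness and \eqref{e:grads}.

Now apply \eqref{e:lip} to $\nabla g$ and to $z\mapsto\ii\zeta(|z|-10)z$. This shows that $\sqrt{vM}\,\nabla s$ and $K/\sqrt{vM}$ are both within $O(\sqrt\rho)$ of the unit vector $\gamma'(s)/\sqrt{vM}$. The last two claims follow.
\end{proof}

For $S\subset\{1,\dots,M\}$, write $f\in\Cc(S)$ if, on $\Tc$ and for every $m\ge0$,
\[
|\partial_{i_1}\cdots\partial_{i_m}f|\le C_m\,M^{-\#(\{j(i_1),\dots,j(i_m)\}\setminus S)} .
\]
The constants must be uniform in $M$ and in any indices that label $f$.

\begin{lemma}\label{l:calculus}
We have $\bar D,\ \gamma_j'(s)/J\in\Cc(\emptyset)$, and
\[
M\partial_is,\ \ (\dv B)_i,\ \ \partial_iV,\ \ \beta_i\ \in\Cc(\{j(i)\}),\qquad MB_{il}\in\Cc(\{j(i),j(l)\}).
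\]
The constants depend only on $\rho$, and for $V$ and $\beta$ also on $\Lambda$. Consequently:
\begin{enumerate}
\item As functions of $u$, the field $\beta$ is Lipschitz and $B$ is Lipschitz in Frobenius norm, with constants depending only on $\rho$ and $\Lambda$.
\item $\|\nabla_x^mV\|=O(1)$ for each $m\ge2$. On $\Tc$, for each $m\ge1$, the tensor $\nabla_x^ms$ has entries $O(1/M)$ and norm $O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The classes $\Cc(S)$ increase with $S$. By the product and chain rules, each is closed under products and under composition with smooth functions that have bounded derivatives. We use two more rules. First, if $f_j\in\Cc(S\cup\{j\})$ for all $j$, then $\frac1M\sum_jf_j\in\Cc(S)$, because in a derivative of order $m$ at most $m$ terms lose a factor $M$. Second, $\partial_i$ preserves $\Cc(S)$ when $j(i)\in S$, and $M\partial_i$ maps $\Cc(\emptyset)$ into $\Cc(\{j(i)\})$.

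Suppose that the derivatives of $s$ of orders $1,\dots,m$ obey the bounds of $\Cc(\emptyset)$; for $m=0$ this is vacuous. Then $\gamma_j(s)$, $\gamma_j'(s)$, $J$ and $1/J$ obey those bounds up to order $m$. By \eqref{e:grads}, $M\partial_is$ obeys the bounds of $\Cc(\{j(i)\})$ up to order $m$, which is the hypothesis for $m+1$. This proves the claims about $s$ and $J$. The rules then give $\bar D,\ M|\nabla s|^2\in\Cc(\emptyset)$, and the remaining memberships follow from the definitions.

For the consequences, consider a tensor of order $m\ge2$ whose entries are $O(M^{1-\nu})$, where $\nu$ is the number of distinct pairs among the indices. Evaluate it on unit vectors, and group the indices by pair. Summing over a group of one index costs $O(\sqrt M)$, and summing over a larger group costs $O(1)$. Each grouping thus contributes $O(1)$ if $\nu=1$, and $O(M^{1-\nu/2})=O(1)$ otherwise. So the tensor has bounded norm.

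This applies to $\nabla\beta$, $\nabla^mV$ and $M\nabla^ms$. The entrywise bounds persist in the $x$ variables, since $z_j$ depends on $2n$ coordinates of $x$ and has bounded derivatives. Finally, a derivative of $B$ in a unit direction has entries $O(1/M)$, and hence Frobenius norm $O(1)$.
\end{proof}

\begin{lemma}\label{l:cov}
Let $\rho$ be small enough, and let $R$ and then $n$ be large enough. Then the field $a$ in \eqref{e:a} is tame, $\|a-I\|\le\epsilon$, and $\sigma$ is $(1+\epsilon)$-Lipschitz in Frobenius norm. Equations \eqref{e:gen} and \eqref{e:coef} and Property 3 of Theorem \ref{t:lower} hold. The flow of $K$ preserves the law of $u$ under $p^*$.
\end{lemma}

\begin{proof}
The terms containing $e_i$ or $\Pi_i$ vanish unless $|u_i|\le200$, in which case $r_i\ge r_0/2$. So $a$ is smooth, and it is tame by Lemma \ref{l:calculus}.

\emph{Size and Lipschitz constant.} Below, $o(1)$ tends to zero as $n\to\infty$ with $\rho,\Lambda,R$ fixed, uniformly in $M$ and $x$. From $-rb_0(r)=r^2-r_0^2$ we get
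\begin{equation}\label{e:tau}
r_0\tau_i=\Big(1+\frac{Ru_i}{r_0}\Big)\frac{\beta_i}R+\Big(2+\frac{Ru_i}{r_0}\Big)Ru_i\varsigma(u_i).
\end{equation}
Thus $\|a-I\|\le\|B\|+\max_i|\tau_i|=O(\sqrt\rho)+o(1)$, which we make at most $\epsilon/2$.

Differentiate \eqref{e:a} in a unit direction of $\R^d$, and denote this derivative by a dot. Then $|\dot u|\le1/R$. The term with $\dot B$ has Frobenius norm at most $C/R$, where $C$ depends only on $\rho$ and $\Lambda$. Over the relevant blocks $\sum_i|\dot e_i|^2\le4/r_0^2$, so the terms with $\dot e_i$ and $\dot\Pi_i$ contribute $o(1)$. The remaining term $\sum_i\dot\tau_i\Pi_i$ has Frobenius norm $r_0|\dot\tau|$. By \eqref{e:tau} and $|(t\varsigma(t))'|\le1$, this is at most $2+C/R^2+o(1)$.

We can therefore arrange that $\|\dot a\|_F\le2+\epsilon/2$. Writing $\dot a=\sigma\dot\sigma+\dot\sigma\sigma$ in an eigenbasis of $\sigma$ gives
\[
\|\dot\sigma\|_F\le\frac{2+\epsilon/2}{2\sqrt{1-\epsilon/2}}\le1+\epsilon .
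\]

\emph{Generator.} A function $f$ of the radii satisfies $\langle\Pi_i,\nabla_x^2f\rangle=\frac{n-1}{r_i}\partial_{r_i}f$ and $e_i^T\nabla_x^2f\,e_l=\partial_{r_i}\partial_{r_l}f$. This gives \eqref{e:gen} with
\[
\alpha_i=\psi'(r_i)^2,\qquad b_i=R\big(\psi''(r_i)+(1-\varsigma(u_i))\,b_0(r_i)\psi'(r_i)\big).
\]
For $r_i\ge1$, we have $b_i=-R^2u_i(1-\varsigma(u_i))(1+r_0/r_i)$. For $r_i<1$, we have $u_i<-200$ and $b_i\ge R(n-2)\ge Rr_0\ge R^2|u_i|$. This proves \eqref{e:coef}.

\emph{Invariant density.} Let $h'(r)=-\varsigma((r-r_0)/R)\,b_0(r)$, and set
\[
p(x)\propto\exp\Big(-\frac{|x|^2}2+\sum_ih(r_i)-V\Big).
\]
We have $\dv_xe_l=(n-1)/r_l$, $(e_l\cdot\nabla_x)e_i=0$ and $\dv_x\Pi_i=-(n-1)e_i/r_i$. Also $\varsigma(u_l)=1$ wherever $B_{il}\ne0$. Hence
\[
\frac{\dv_x(ap)}p+x=\sum_ie_i\Big(h'(r_i)-\frac{\partial_iV}R+\frac{(\dv B-B\nabla V)_i}R-\frac{n-1}{r_i}\tau_i\Big)=0 .
\]
So $\Lc f=p^{-1}\dv_x(pa\nabla_xf)$. The diffusion does not explode, and therefore $p^*=p$.

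The function $h'$ is smooth with compact support in $(0,\infty)$, and $V$ is constant near $x=0$. Property 3 now follows from Lemma \ref{l:calculus}.

Under $p^*$, the law of $u$ is proportional to $e^{-V}$ times a product measure. Its factors have constant density on $[-30,30]$, because $b_0+h'=0$ there. The flow of $K$ moves each $z_j$ only within the disc of radius $30$, and preserves area and $V$. So it preserves this law.
\end{proof}

\begin{lemma}\label{l:Q}
For large $M$, we have $Q\ge cd^{-7}$ on $\Tc$.
\end{lemma}

\begin{proof}
At a point of $\Tc$, at most $5\rho M/81$ pairs have $|z_j|\ge10$. So some pair has $\omega_j=1$ and $|z_j|<10$. Near this point $\nabla_{z_j}s=\gamma_j'(s)/(MJ)$. One index $i$ of the pair therefore has $|\partial_is|\ge c/M$, while $\partial_i^2s=O(M^{-2})$ by Lemma \ref{l:calculus}.

Let $w$ be a unit vector in block $i$ orthogonal to $e_i$. Differentiating $\nabla_x^2s[w,w]=\partial_is/(Rr_i)$ in the direction $e_i$ gives
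\[
\big|\nabla_x^3s[e_i,w,w]\big|=\Big|\frac{\partial_i^2s}{R^2r_i}-\frac{\partial_is}{Rr_i^2}\Big|\ge\frac cM .
\]
The block has bounded dimension, so some entry of $\nabla_x^3s$ has absolute value at least $c/d$. By polarization, this entry is $\frac1{24}$ times a signed sum of four values $\nabla_x^3s[y,y,y]$ with $y=\mathbf e\pm\mathbf e'\pm\mathbf e''$. Each such $y$ has probability at least $1/(4d^3)$, so $Q\ge cd^{-3}d^{-4}$.
\end{proof}

\section{Gradient Noise with a Prescribed Covariance}

\begin{lemma}\label{l:embed}
Let $\tilde a$ be a tame matrix field on $\R^d$, $d\ge2$, with $\frac13I\preceq\tilde a\preceq2I$. There are at most $d^C$ functions $\Psi_l\in C^4(\R^d)$, with derivatives of orders $1$ to $4$ bounded by $d^C$, such that $\sum_l\nabla\Psi_l\nabla\Psi_l^T=\tilde a$.
\end{lemma}

\begin{proof}
Notation in this proof is independent of Section \ref{s:construction}. Say that a family of functions \emph{induces} the sum of the outer products of its gradients. A complex function counts as two real ones. For real $A$ and constant $\xi$, the function $Ae^{\ii\xi\cdot x}$ induces $A^2\xi\xi^T+\nabla A\nabla A^T$.

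Let $\Xi$ consist of the standard basis vectors and the sums of two distinct ones. The matrices $\xi\xi^T$, $\xi\in\Xi$, form a basis of the symmetric matrices. The coordinates $[H]_\xi$ of $H$ in this basis are at most $d\max_{ij}|H_{ij}|$ in absolute value. Put $H_0=I+\sum_\xi\xi\xi^T$ and $a_0=H_0/(8d)$, so that $a_0\preceq\frac14I$.

\emph{Step 1: an approximate solution, after Nash.} Take a tame $1$-periodic function $b:\R\to[0,1]$ that vanishes within distance $\frac1{8(d+1)}$ of $\mathbb Z$ and equals $1$ at distance at least $\frac1{4(d+1)}$ from $\mathbb Z$. For a mesh size $h$ and $m=0,\dots,d$, let
\[
b_m(x)=\prod_{i=1}^db\Big(\frac{x_i}h-\frac m{d+1}\Big),\qquad A_m=b_m\Big/\Big(\sum_{m'}b_{m'}^2\Big)^{1/2}.
\]
Each coordinate $x_i$ contributes a factor below $1$ for at most one $m$. So at every point some $b_m$ equals $1$, and the denominator is at least $1$.

The function $A_m$ vanishes near the faces of a grid of cubes of side $h$. On each cube, let $\xi_{m,1},\dots,\xi_{m,d}$ be the columns of $(\tilde a-a_0)^{1/2}$ evaluated at the center. The functions $\Omega^{-1}A_me^{\ii\Omega\xi_{m,l}\cdot x}$ are smooth on $\R^d$. They induce $\tilde a-a_0-E$, where
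\[
E(x)=\sum_mA_m^2\big(\tilde a(x)-\tilde a(x^{(m)})\big)-\frac d{\Omega^2}\sum_m\nabla A_m\nabla A_m^T
\]
and $x^{(m)}$ is the center of the cube of the $m$th grid that contains $x$. Given any $C_2$, we take $1/h$ and then $\Omega$ to be large powers of $d$, so that $\|E\|\le d^{-C_2}$. These functions and $E$ are then tame.

\emph{Step 2: an exact correction, after G\"unther.} It remains to induce $a_0+E$. Let $\|\cdot\|_m$ be the largest sup norm or $\frac12$-H\"older seminorm among the partial derivatives of order at most $m$ of all components. Put $H(x)=8d\,E(x/\Omega')$. Given any $C_3$, we can choose $C_2$ and then a power $\Omega'$ of $d$ so that $\|H\|_4\le d^{-C_3}$. If $\Psi$ induces $H_0+H$, then $\Psi(\Omega'x)/(\Omega'\sqrt{8d})$ induces $a_0+E$.

We look for $\Psi$ with components $x_i+y_i(x)$ for $i\le d$ and $(1+v_\xi(x))e^{\ii\xi\cdot x}$ for $\xi\in\Xi$. These induce
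\begin{equation}\label{e:induced}
I+\nabla y+\nabla y^T+\sum_\xi(1+v_\xi)^2\xi\xi^T+\sum_w\nabla w\nabla w^T,
\end{equation}
where $w$ runs over the components of $(y,v)$. Define
\begin{align*}
Y_i&=(1-\Delta)^{-1}\sum_w\Delta w\,\partial_iw,\\
Z_{ij}&=(1-\Delta)^{-1}\sum_w\Big(\partial_iw\,\partial_jw+2\Delta w\,\partial_{ij}w-2\sum_l\partial_{il}w\,\partial_{jl}w\Big).
\end{align*}
Applying $1-\Delta$ to both sides verifies G\"unther's identity
\[
\sum_w\partial_iw\,\partial_jw=-\partial_iY_j-\partial_jY_i+Z_{ij}.
\]
So \eqref{e:induced} equals $H_0+H$ as soon as
\begin{equation}\label{e:fixed}
y=Y,\qquad v_\xi=\tfrac12\big([H-Z]_\xi-v_\xi^2\big).
\end{equation}

To solve \eqref{e:fixed}, we need the Schauder estimate $\|(1-\Delta)^{-1}f\|_4\le Cd\,\|f\|_2$ with an absolute constant $C$. Write $(1-\Delta)^{-1}=\int_0^\infty e^{-t}e^{t\Delta}dt$. Differentiating the Gaussian kernel and using Cauchy--Schwarz gives
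\[
|\partial^\alpha e^{t\Delta}f|\le Cd^{1/4}\,t^{1/4-|\alpha|/2}\,\|f\|_0\qquad(1\le|\alpha|\le3).
\]
Integrating in $t$ bounds the first and second derivatives of $(1-\Delta)^{-1}f$. To compare a second derivative at two points $x,x'$, use the case $|\alpha|=2$ for $t\le|x-x'|^2$ and the case $|\alpha|=3$ for larger $t$. This gives $\|(1-\Delta)^{-1}f\|_2\le Cd\,\|f\|_0$. Applying this bound to the derivatives of $f$ gives the estimate we need.

The right side of \eqref{e:fixed} is therefore a constant term of norm at most $d\,\|H\|_4$, plus a quadratic map of $(y,v)$ whose bilinear norm for $\|\cdot\|_4$ is at most $d^{C_4}$, with $C_4$ absolute. For large $C_3$, it is a contraction of the ball of radius $d^{-C_4}/4$. The fixed point has $\|(y,v)\|_4\le1$. After rescaling, these functions and those of Step 1 together induce $\tilde a$, with the stated bounds.
\end{proof}

\end{document}
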